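\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\K}{\mathcal K}
\newcommand{\Risk}{\mathcal R}

\begin{document}

\title[Learning nondegenerate integral equations]{Stochastic gradient descent learns nondegenerate nonlinear integral equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Neural integral equations are trained by differentiating through an equation solver. Zappala asked whether such models can be learned by stochastic gradient descent or adjoint methods. We give an affirmative answer for a spectral model whose kernel is produced by a ReLU network. The data may come from any nondegenerate solution branch of an unknown Fredholm or Volterra equation with a $C^3$ kernel, over any compact set of free terms. No contractivity, monotonicity or uniqueness is assumed, and only one noisy value of each solution is observed. After $n$ steps with the exact adjoint gradient, the mean squared error is of order $n^{-1/2}$, and of order $n^{-1}$ without noise. For $C^r$ kernels, a Gauss--Newton variant attains the rate $n^{-(2r+1)/(2r+4)}$, which we show is minimax optimal. On the same class, kernel methods and all other linear estimators converge at best logarithmically.
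\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Systems with memory or with interactions at a distance are often described by integral equations of the second kind, $y=f+T(y)$. In a neural integral equation (NIE) the operator $T$ is replaced by a trainable one, which is adjusted until the solutions of the equation fit the data \cite{ANIE}. Zappala \cite{Zap} introduced a Chebyshev spectral version of this model and posed three questions. The first two concern discretization and approximation, and are treated there for solutions $u$ such that $1$ is not an eigenvalue of $T'(u)$. We call these solutions \emph{nondegenerate}. The third asks whether the model can be learned by stochastic gradient descent (SGD) or adjoint methods. It is addressed in \cite{Zap} by experiments.

There are two reasons to doubt a general positive answer. First, the loss is not convex, and nondegeneracy does not make the solver converge. Consider $y=1+\frac\lambda2\int_{-1}^1y(s)\,ds$, with solution $1/(1-\lambda)$. If the true parameter is $\lambda=2$, the solution repels the fixed point iteration, and gradient flow for the squared error runs from $\lambda=0$ to $-\infty$. Second, the solution operator is a function of infinitely many variables and has only finite smoothness. Learning general operators of this kind takes a number of samples exponential in a power of the inverse accuracy \cite{KLM}.

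The purpose of this article is to overcome both difficulties under nondegeneracy alone. We prove the following.
\begin{itemize}
\item Every nondegenerate branch solves exactly a \emph{contractive} integral equation, whose kernel depends on $f$ through finitely many Chebyshev coefficients. Their number does not depend on the accuracy sought (Theorem~\ref{thm:normal} and Lemma~\ref{lem:network}).
\item Plain SGD with the exact adjoint gradient, applied to both layers of a ReLU network of polynomial size, learns the branch with mean squared error $O(\sigma n^{-1/2}+n^{-1})$, where $\sigma$ is the noise level. The algorithm uses no information about the kernel (Theorem~\ref{thm:sgd}).
\item For $C^r$ kernels the minimax rate is $n^{-(2r+1)/(2r+4)}$. A stochastic Gauss--Newton method attains it in one pass (Theorems~\ref{thm:gn} and~\ref{thm:minimax}).
\item Every linear estimator has worst case error at least a negative power of $\log n$, even without noise (Theorem~\ref{thm:linear}).
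\end{itemize}
Our model differs from that of \cite{Zap} in two ways. The network reads the free term and returns the spectral coefficients of the kernel, as in a hypernetwork \cite{Ha}. The kernel is also normalized and penalized, in the spirit of \cite{Miyato,BKK}, so that the solver always converges. What is learned is an equation having the observed solutions. The original kernel is in general not determined by them.

The closest results in operator learning assume contractivity. Contractive Fredholm operators are learned numerically in \cite{GSY}. Picard iteration gives approximation rates in \cite{FTO} and generalization bounds in \cite{TS}; the latter concern empirical risk minimizers and do not cover the optimization. Rates for gradient training of feed-forward neural operators are obtained in \cite{NM,SYZ} by comparison with kernel methods, to which Theorem~\ref{thm:linear} applies. Minimax rates have been studied for holomorphic operators \cite{HWZ}, and for regression on a nonlinear integral operator when no equation has to be solved \cite{WR,RST}. For equilibrium models, convergence of gradient descent is known for linear models \cite{Kaw,DR}, locally for a single contractive neuron \cite{DR}, and on a fixed training set under overparameterization \cite{Ling}. Adjoint training of a neural source term in a linear elliptic equation is analyzed in \cite{SMS}. We know of no earlier guarantee for gradient training that covers general nondegenerate branches.

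Several of our tools are established ones. Theorem~\ref{thm:normal} starts from the modified Newton method \cite{KA}. The inequalities in Lemma~\ref{lem:gradient} are forms of the tangential cone condition \cite{HNS} and of the weak quasi-convexity used by Hardt, Ma and Recht for linear dynamical systems \cite{HMR}. We treat the network by comparison with random features, as in \cite{Bach,CG}. The Gauss--Newton recursion is classical \cite{LS}, and we analyze it with the determinant argument of \cite{HAK}. The use of parities against kernel methods follows \cite{AL,DM}.

\section{Methods}\label{sec:methods}

Let $I=[-1,1]$. Fix $\alpha(t)=1$ (Fredholm case) or $\alpha(t)=t$ (Volterra case). For a continuous kernel $G:\R\times I^2\to\R$, put
\[
T_G(y)(t)=\int_{-1}^{\alpha(t)}G(y(s),t,s)\,ds .
\]
The data are generated by the equation
\begin{equation}\label{eq:IE}
y=f+T_G(y),
\end{equation}
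with $G$ unknown. The free term $f$ ranges over a compact set $X\subset C(I)$, and after rescaling we assume $\|f\|_\infty\le1$ on $X$. We want to learn a map $f\mapsto u(f)$, where $u(f)$ solves \eqref{eq:IE}.

We observe independent, identically distributed triples $(f_i,t_i,z_i)$, $0\le i<n$. Here $f_i$ has an arbitrary law $\mu$ on $X$, the time $t_i$ is uniform on $I$ and independent of $f_i$, and
\[
\E[z_i\mid f_i,t_i]=u(f_i)(t_i),\qquad \operatorname{Var}(z_i\mid f_i,t_i)\le\sigma^2 .
\]
Each solution is seen at one point only, so the residual of \eqref{eq:IE} cannot be evaluated on the data. We write $\langle v,w\rangle=\frac12\int_Ivw$ and $\|v\|^2=\langle v,v\rangle$. The error of an estimate $\hat u$ is
\[
\Risk(\hat u)=\int_X\|\hat u(f)-u(f)\|^2\,d\mu(f).
\]

The kernels of our model are $2\pi$-periodic in $y$ and are expanded spectrally in all three variables. Let $\phi_b$, $b\ge0$, be the Chebyshev polynomials of the first kind, orthonormal for $d\nu=dt/(\pi\sqrt{1-t^2})$. Let $\tau_0=1$, and for $a\geq1$ let $\tau_a(y)=\sqrt2\cos ay$ and $\tau_{-a}(y)=\sqrt2\sin ay$. For
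\[
F(y,t,s)=\sum_{k=(a,b,c)}F_k\,\tau_a(y)\phi_b(t)\phi_c(s)
\]
we call $[k]=1+\max(|a|,b,c)$ the frequency of the index $k$. For an integer $r\ge3$ we define
\[
|F|_r^2=\sum_k[k]^{2r}F_k^2,\qquad
\Lambda(F)=15\Big(\sum_ka^4(1+b)^2F_k^2\Big)^{1/2}.
\]
Thus $\Lambda(F)\le15|F|_r$. Substituting cosines for $t$ and $s$ and using Parseval's identity on the torus gives $|F|_r\le C_r\|F\|_{C^r}$.

Let $\K^r$ be the Hilbert space of pairs $\Gamma=(\Gamma_0,\Gamma_1)$ of such kernels, where $\Gamma_1$ has no terms with $a=0$ and $|\Gamma|_r^2=|\Gamma_0|_r^2+|\Gamma_1|_r^2<\infty$. Let $\K_N$ be the subspace of pairs of degree at most $N$ in each variable, and $P_N$ the truncation onto it. We normalize the second component by
\[
\bar\Gamma_1=\frac{\rho(\Lambda(\Gamma_1))}{\Lambda(\Gamma_1)}\,\Gamma_1,\qquad
\rho(\lambda)=\begin{cases}\lambda,&\lambda\le\frac14,\\[2pt] \frac12-\frac1{16\lambda},&\lambda>\frac14,\end{cases}
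\]
with $\bar0=0$. The function $\rho$ is $C^1$, with $0<\rho'\le1$ and $\rho(\lambda)\le\min(\lambda,\frac12)$. For $\Gamma\in\K_N$ the model equation is
\begin{equation}\label{eq:NIE}
y(t)=f(t)+\int_{-1}^{\alpha(t)}\big[\Gamma_0(f(s),t,s)+\bar\Gamma_1(y(s),t,s)\big]\,ds .
\end{equation}
By Lemma~\ref{lem:basic} below, its right-hand side is a $\frac12$-contraction of $C(I)$. We denote the unique solution by $y_\Gamma(f)$. The loss on one sample is
\[
L(\Gamma;f,t,z)=\tfrac12\big(y_\Gamma(f)(t)-z\big)^2+\Omega(\Gamma),\qquad
\Omega(\Gamma)=300\big(\Lambda(\Gamma_1)-\tfrac18\big)_+^2 .
\]

The pair $\Gamma$ is the output of a ReLU network with one hidden layer. Let $\hat f_b=\int f\phi_b\,d\nu$ and $x(f)=(1,\hat f_0,\dots,\hat f_N)$, so that $|x(f)|^2\le2$. We set
\[
\Gamma_\theta(f)=\frac1{\sqrt m}\sum_{j=1}^m v_j\,\big(w_j\cdot x(f)\big)_+,\qquad
y_\theta(f)=y_{\Gamma_\theta(f)}(f).
\]
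The parameters are $\theta=(V,W)$, with $V=(v_j)\in\K_N^m$ and $W=(w_j)\in(\R^{N+2})^m$. We write each $v_j$ in coordinates orthonormal for $|\cdot|_3$, and $|\cdot|$ denotes the Euclidean norm of any array of coordinates.

Initially $V_0=0$. Independently for each $j$, we draw $J_j\in\{0,\dots,N\}$ with probabilities proportional to $2^{-J_j}$, and then draw $w_j$ uniformly from the unit sphere of the first $J_j+2$ coordinates. This gives $W_0$. Training is the iteration
\begin{equation}\label{eq:sgd}
\theta_{i+1}=\theta_i-\eta\,\nabla_\theta L\big(\Gamma_\theta(f_i);f_i,t_i,z_i\big)\big|_{\theta=\theta_i},
\end{equation}
where the derivative of the ReLU at $0$ is taken to be $0$. The output $\hat u$ is $y_{\theta_i}$ for an independent uniform index $i\in\{0,\dots,n-1\}$.

\section{Theoretical framework and learning guarantees}\label{sec:theory}

We first make the nondegeneracy hypothesis quantitative.

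\begin{definition}
Let $r\ge3$ be an integer and $M\ge2$. The class $\mathcal E_r(X,M)$ consists of the pairs $(G,u)$ such that:
\begin{enumerate}
\item[(i)] $G$ is $C^r$, and its partial derivatives of orders $0,\dots,r$ are bounded by $M$ on $[-M-1,M+1]\times I^2$;
\item[(ii)] $u:X\to C(I)$ is $M$-Lipschitz and bounded by $M$, and $u(f)$ solves \eqref{eq:IE};
\item[(iii)] $\Id-T_G'(u(f))$ has an inverse on $C(I)$ of norm at most $M$, for each $f\in X$.
\end{enumerate}
\end{definition}

\begin{remark}
If $G$ is $C^r$, every continuous branch $u$ of nondegenerate solutions over $X$ belongs to this class for some $M$. Indeed, $T_G'(u(f))$ is compact and continuous in $f$, so (iii) follows from the Fredholm alternative and compactness of $X$. For $h=u(f')-u(f)$ we have $(\Id-T_G'(u(f)))h=f'-f+O(\|h\|_\infty^2)$. Together with uniform continuity of $u$, this gives the Lipschitz bound for nearby $f,f'$. Boundedness gives it for the remaining pairs. For Volterra equations nondegeneracy is automatic.
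\end{remark}

In this section $(G,u)\in\mathcal E_r(X,M)$, and $C$ denotes constants depending only on $X$, $M$ and $r$. The learning problem splits into three questions.

\begin{question}\label{q1}
Can the contractive equation \eqref{eq:NIE} represent a branch that may be unstable, or one of several, with parameters that stay bounded as the accuracy increases?
\end{question}

\begin{question}\label{q2}
Does SGD find an accurate equation, although the loss is not convex?
\end{question}

\begin{question}\label{q3}
What is the best possible rate, and does a gradient method attain it?
\end{question}

We will use the following estimates throughout.

\begin{lemma}\label{lem:basic}
Let $|F|_r<\infty$ and $y,y'\in C(I)$.
\begin{enumerate}
\item[(a)] $\|T_F(y)-T_F(y')\|_\infty\le\Lambda(F)\|y-y'\|$.
\item[(b)] If $F$ has no terms with $a=0$, then $\|T_F(y)\|_\infty\le\Lambda(F)$.
\item[(c)] If all frequencies of $F$ are at least $R\ge1$, then $\|T_F(y)\|_\infty\le20R^{1-r}|F|_r$.
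\end{enumerate}
\end{lemma}

\begin{proof}
Write $F=\sum_{a,b}\tau_a(y)\phi_b(t)F_{ab}(s)$. Since $ds\le\pi\,d\nu$, we have $\int_I|gv|\,ds\le\pi\|g\|_{L^2(\nu)}\|v\|$. The function $g(s)=2\sum_{a,b}|a||F_{ab}(s)|$ bounds $|\partial_yF|$, and in case (b) it also bounds $|F|$. By Cauchy--Schwarz,
\[
\pi\|g\|_{L^2(\nu)}\le2\pi\Big(\sum_{a\ne0}a^{-2}\sum_{b\ge0}(1+b)^{-2}\Big)^{1/2}\frac{\Lambda(F)}{15}
=\frac{2\pi^3}{15\sqrt{18}}\Lambda(F)\le\Lambda(F).
\]
This proves (a) and (b). At most $4l$ pairs $(a,b)$ satisfy $1+\max(|a|,b)=l$. Hence, in case (c),
\[
\|T_F(y)\|_\infty\le2\pi\sum_{a,b}\|F_{ab}\|_{L^2(\nu)}
\le2\pi\Big(\sum_{l\ge1}4l\max(R,l)^{-2r}\Big)^{1/2}|F|_r .
\]
The last sum is at most $9R^{2-2r}$.
\end{proof}

We begin with Question~\ref{q1}. A modified Newton map for \eqref{eq:IE} is again an integral operator of the same type, but it contracts only near the branch. A pointwise cutoff of its argument makes it contract everywhere, and preserves both its integral form and the solutions.

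\begin{theorem}\label{thm:normal}
There is $\delta_0>0$, depending only on $M$, with the following property. For every $f_*\in X$ there is $\Gamma\in\K^r$ with $|\Gamma|_r\le C$ and $\Lambda(\Gamma_1)\le\frac18$ such that
\begin{equation}\label{eq:normal}
u(f)=f+T_{\Gamma_0}(f)+T_{\Gamma_1}(u(f))
\end{equation}
for all $f\in X$ with $\|f-f_*\|_\infty\le\delta_0$.
\end{theorem}

\begin{proof}
Let $0<\delta\le\frac14$, to be fixed below. Constants $C_M$ depend only on $M$, and not on $\delta$. For functions on $I^2$ put
\[
(Q\circ K)(t,s)=\int Q(t,t')K(t',s)\,dt',\qquad \|K\|_*=\sup|K|+\sup|\partial_tK| .
\]
The integral is over $I$ in the Fredholm case, and is the oriented integral from $s$ to $t$ in the Volterra case. The product $\circ$ is associative, and $\|Q\circ K\|_*\le3\|Q\|_*\sup|K|$.

\emph{Step 1: an approximate resolvent.} Let $u_*=u(f_*)$ and $K(t,s)=\partial_yG(u_*(s),t,s)$. There is a continuous function $Q_*$ on $I^2$ with $\sup|Q_*|\le C_M$ and
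\begin{equation}\label{eq:resolvent}
Q_*=K+K\circ Q_*=K+Q_*\circ K .
\end{equation}
In the Fredholm case, take $Q_*(\cdot,s)=(\Id-T_G'(u_*))^{-1}K(\cdot,s)$. In the Volterra case, take $Q_*=\sum_{l\ge1}K^{\circ l}$, whose $l$th term is bounded by $M^l2^{l-1}/(l-1)!$.

The function $u_*-f_*=T_G(u_*)$ is $3M$-Lipschitz and $X$ is equicontinuous. So $u_*$, $K$ and $\partial_tK$ have moduli of continuity depending only on $X$ and $M$. By \eqref{eq:resolvent}, so does $Q_*$. The same holds for $\partial_tQ_*$, which equals $\partial_tK+(\partial_tK)\circ Q_*$, with the additional term $K(t,t)Q_*(t,s)$ in the Volterra case. This formula also gives $\|Q_*\|_*\le C_M$. Bernstein approximation now provides polynomials $p(s)$ and $Q(t,s)$ with
\[
\|p-u_*\|_\infty\le\delta,\qquad\|Q-Q_*\|_*\le\delta,
\]
whose degrees and coefficients are bounded in terms of $X$, $M$ and $\delta$.

\emph{Step 2: the Newton kernel.} Define
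\[
Z(v,t,s)=G(v,t,s)+\big(Q\circ G(v,\cdot,\cdot)\big)(t,s)-Q(t,s)v ,
\]
and let $\mathbf Qg(t)=\int_{-1}^{\alpha(t)}Q(t,s)g(s)\,ds$. Fubini's theorem gives $T_Z(y)=T_G(y)+\mathbf Q(T_G(y)-y)$. Therefore
\begin{equation}\label{eq:newton}
u(f)=f+\mathbf Qf+T_Z(u(f))\qquad\text{for all }f\in X.
\end{equation}
This identity is exact, whatever the error in $Q$. By \eqref{eq:resolvent},
\[
\partial_vZ(u_*(s),t,s)=\big((Q-Q_*)\circ K-(Q-Q_*)\big)(t,s),
\]
and the right-hand side has $\|\cdot\|_*$-norm at most $(3M+1)\delta$. Also $\|\partial_v^2Z(v,\cdot,\cdot)\|_*\le C_M$ for $|v|\le M+1$, because $r\ge3$. Thus, for $l=0,1$ and $|v-u_*(s)|\le4\delta$,
\begin{equation}\label{eq:small}
|\partial_t^l\partial_vZ(v,t,s)|\le C_M\delta,\qquad|\partial_t^l\partial_v^2Z(v,t,s)|\le C_M .
\end{equation}

\emph{Step 3: the cutoff.} Fix $\psi_1\in C_c^\infty(-4,4)$ with $|\psi_1|\le3$ and $\psi_1(v)=v$ on $[-2,2]$. Let $\psi$ be the $2\pi$-periodic function equal to $\delta\psi_1(v/\delta)$ on $[-\pi,\pi]$, and put
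\[
F(y,t,s)=Z\big(p(s)+\psi(y-p(s)),t,s\big).
\]
The first argument of $Z$ is always within $4\delta$ of $u_*(s)$. By \eqref{eq:small}, the functions
\[
\partial_t^l\partial_y^2F=(\partial_t^l\partial_v^2Z)(\psi')^2+(\partial_t^l\partial_vZ)\psi'',\qquad l=0,1,
\]
are bounded by $C_M$. For each $(t,s)$ they vanish outside a set of $y$ of length $8\delta$ per period. Parseval's identity and $(1+b)^2\le2+2b^2$ give $\Lambda(F)^2\le C_M\delta$. We fix $\delta$, depending only on $M$, so that $\Lambda(F)\le\frac18$. Then $\|F\|_{C^r}\le C$.

Let $F^0(t,s)$ be the mean of $F$ in $y$. Fix a smooth $2\pi$-periodic function $\iota$ with $\iota(y)=y$ on $[-1,1]$, and set
\[
\Gamma_0(y,t,s)=Q(t,s)\iota(y)+F^0(t,s),\qquad\Gamma_1=F-F^0,\qquad\delta_0=\delta/M .
\]
The stated bounds on $\Gamma$ hold. If $\|f-f_*\|_\infty\le\delta_0$, then $\|u(f)-p\|_\infty\le2\delta$, and so $T_F(u(f))=T_Z(u(f))$. Equation~\eqref{eq:newton} then becomes \eqref{eq:normal}.
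\end{proof}

We call $\Gamma^\circ\in\K_N$ an \emph{$\varepsilon$-representation at $f$} if
\[
\Lambda(\Gamma_1^\circ)\le\tfrac18,\qquad
\big\|f+T_{\Gamma_0^\circ}(f)+T_{\Gamma_1^\circ}(u(f))-u(f)\big\|_\infty\le\varepsilon .
\]
These pairs form a convex set. Truncation does not increase $\Lambda$. So, by Lemma~\ref{lem:basic}(c), the truncation $P_N\Gamma$ of the pair in Theorem~\ref{thm:normal} is a $CN^{1-r}$-representation at every $f\in X$ within $\delta_0$ of $f_*$. The next lemma joins these local representations with one network.

\begin{lemma}\label{lem:network}
Let $r=3$. There is $J=J(X,M)$ such that, for $N\ge J$, there are $CN^{-2}$-representations $\Gamma^\circ(f)$ at all $f\in X$, and output weights $V^\circ$ depending on the initialization, with
\[
|V^\circ|\le C,\qquad\E\,\big|\Gamma_{(V^\circ,W_0)}(f)-\Gamma^\circ(f)\big|_3^2\le C/m\quad\text{for all }f\in X.
\]
\end{lemma}

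\begin{proof}
Write $\pi_Jf=(\hat f_0,\dots,\hat f_J)$. For some $J\ge1$, the inequality $|\pi_Jf-\pi_Jf'|\le1/J$ implies $\|f-f'\|_\infty\le\delta_0$ on $X$. Otherwise compactness would give two distinct functions with the same Chebyshev coefficients. Choose finitely many $f^{(l)}\in X$ and nonnegative $\chi_l\in C_c^\infty(\R^{J+1})$, supported within $1/J$ of $\pi_Jf^{(l)}$, whose sum is $1$ on $\pi_JX$. Let $\Gamma^{(l)}$ be the pair of Theorem~\ref{thm:normal} at $f^{(l)}$. By convexity,
\[
\Gamma^\circ(f)=\sum_l\chi_l(\pi_Jf)\,P_N\Gamma^{(l)}
\]
is a $CN^{-2}$-representation at $f$.

The function $h_l(x_0,x')=|x_0|\chi_l(x'/x_0)$, extended by zero at $x_0=0$, is even, positively homogeneous of degree one, and smooth on the unit sphere of $\R^{J+2}$. We use the classical fact that every smooth even function on a sphere has the form $x\mapsto\E_w[c(w)|w\cdot x|]$, with $w$ uniform on the sphere and $c$ even and continuous \cite[Section~3.5]{Sch}. Let $c_l$ correspond to $h_l$. Homogeneity and evenness give
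\[
\chi_l(\pi_Jf)=h_l(1,\pi_Jf)=2\,\E_w\big[c_l(w)\,(w\cdot(1,\pi_Jf))_+\big].
\]
With $w_j$ the initial weights, define
\[
v_j^\circ=\frac2{\sqrt m}\,\frac{\mathbf 1_{\{J_j=J\}}}{\mathbb P(J_j=J)}\sum_lc_l(w_j)\,P_N\Gamma^{(l)} .
\]
Since $\mathbb P(J_j=J)\ge2^{-J-1}$, we have $|v_j^\circ|\le C/\sqrt m$. Moreover, $\Gamma_{(V^\circ,W_0)}(f)$ is the average of $m$ independent vectors of norm at most $C$ and mean $\Gamma^\circ(f)$. Both claims follow.
\end{proof}

We turn to Question~\ref{q2}. Equation~\eqref{eq:NIE} is linear in the kernel wherever the normalization is inactive. This lets us compare the derivative of the solution with its error at any distance from a representation.

\begin{lemma}\label{lem:gradient}
Let $f\in X$, $\Gamma\in\K_N$, $y=y_\Gamma(f)$ and $e=y-u(f)$. Let $\Gamma^\circ$ be an $\varepsilon$-representation at $f$, and let a dot denote the derivative at $\Gamma$ in the direction $\Gamma-\Gamma^\circ$. Gradients are taken for the norm $|\cdot|_r$.
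\begin{enumerate}
\item[(a)] $|\nabla_\Gamma y(t)|_r\le50$, and $|\nabla_\Gamma L|_r^2\le c_0\big((y(t)-z)^2+\Omega\big)$ with $c_0=10^6$.
\item[(b)] If $\Lambda(\Gamma_1)\le\frac14$, then $\|\dot y-e\|_\infty\le\frac12\|e\|+2\varepsilon$.
\item[(c)] For every $\Gamma$, we have $\langle e,\dot y\rangle+\dot\Omega\ge\frac14\|e\|^2+\Omega-8\varepsilon^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda=\Lambda(\Gamma_1)$ and $A=T'_{\bar\Gamma_1}(y)$. Lemma~\ref{lem:basic}(a) gives $\|Av\|_\infty\le\rho(\lambda)\|v\|$. The normalization is a $C^1$ radial map for the Hilbert norm $\Lambda$. Its derivative $D$ is self-adjoint with eigenvalues $\rho'(\lambda)$ and $\rho(\lambda)/\lambda$. Hence $D$ does not increase $\Lambda$, and it is the identity for $\lambda\le\frac14$. By the implicit function theorem in $C(I)$, the derivative of $y$ in a direction $\Delta\in\K_N$ is
\begin{equation}\label{eq:derivative}
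(\Id-A)^{-1}h_\Delta,\qquad h_\Delta=T_{\Delta_0}(f)+T_{D\Delta_1}(y).
\end{equation}
Its uniform norm is at most $2\|h_\Delta\|_\infty\le2(20|\Delta_0|_r+15|\Delta_1|_r)\le50|\Delta|_r$. Also $|\nabla\Omega|_r^2\le4\cdot300\cdot15^2\,\Omega$. This proves (a).

Now take $\Delta=\Gamma-\Gamma^\circ$ and $h=h_\Delta$. Let $\beta=f+T_{\Gamma_0^\circ}(f)+T_{\Gamma_1^\circ}(u(f))-u(f)$, so that $\|\beta\|_\infty\le\varepsilon$. Subtracting this relation from \eqref{eq:NIE} gives
\begin{equation}\label{eq:identity}
h-e=T_{\Gamma_1^\circ}(u(f))-T_{\bar\Gamma_1}(y)+T_{D\Delta_1}(y)-\beta .
\end{equation}
If $\lambda\le\frac14$, the right-hand side is $T_{\Gamma_1^\circ}(u(f))-T_{\Gamma_1^\circ}(y)-\beta$. Therefore
\[
\|h-e\|_\infty\le\tfrac18\|e\|+\varepsilon,\qquad
\|\dot y-h\|_\infty=\|A\dot y\|_\infty\le\tfrac13\|h\|\le\tfrac38\|e\|+\tfrac13\varepsilon .
\]
Adding these bounds proves (b).

By convexity, the derivative of $\Lambda$ at $\Gamma_1\neq0$ in the direction $\Delta_1$ is at least $\lambda-\frac18$. Thus $\dot\Omega\ge2\Omega$. If $\lambda\le\frac14$, then (b) gives $\langle e,\dot y\rangle\ge\frac14\|e\|^2-4\varepsilon^2$, and (c) follows.

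Suppose that $\lambda>\frac14$. Lemma~\ref{lem:basic}(b) and \eqref{eq:identity} give
\[
\|h-e\|_\infty\le\tfrac18+\lambda+(\lambda+\tfrac18)+\varepsilon\le3\lambda+\varepsilon .
\]
For $v=(\Id-A)^{-1}e$ we have $\langle e,v\rangle-\frac12\|e\|^2=\frac12(\|v\|^2-\|Av\|^2)\ge0$. Consequently,
\[
\langle e,\dot y\rangle\ge\tfrac12\|e\|^2-2\|e\|(3\lambda+\varepsilon)\ge\tfrac14\|e\|^2-72\lambda^2-8\varepsilon^2 .
\]
In this case $\Omega\ge75\lambda^2$, and (c) follows from $\dot\Omega\ge2\Omega$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:sgd}
Let $(G,u)\in\mathcal E_3(X,M)$. Run \eqref{eq:sgd} with
\[
N\ge n^{1/4},\qquad m\ge n^3,\qquad\eta=\frac1{64c_0(1+\sigma\sqrt n)} .
\]
Then, for every law $\mu$ on $X$,
\[
\E\min\{1,\Risk(\hat u)\}\le C\Big(\frac\sigma{\sqrt n}+\frac1n\Big),
\]
where $C$ depends only on $X$ and $M$.
\end{theorem}

\begin{proof}
By enlarging $C$ we may assume $n\ge J^4$. Then Lemma~\ref{lem:network} applies, and gives $\varepsilon$-representations with $\varepsilon^2\le C/n$. Let $B_i$ be the event that $|W_l-W_0|\le\sqrt{m/n}$ for all $l\le i$. Both $B_i$ and $\theta_i$ are independent of the sample $(f_i,t_i,z_i)$. Let $g_i$ be the gradient of $L(\,\cdot\,;f_i,t_i,z_i)$ at $\Gamma_{\theta_i}(f_i)$, and put
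\[
E_i=\E\Big[\mathbf 1_{B_i}\big(\|y_{\theta_i}(f_i)-u(f_i)\|^2+\Omega(\Gamma_{\theta_i}(f_i))\big)\Big].
\]
Averaging $\dot L$ over $t_i$ and $z_i$ gives $\langle e,\dot y\rangle+\dot\Omega$. So Lemma~\ref{lem:gradient} yields
\begin{align}
\E\big[\mathbf 1_{B_i}\,g_i\cdot(\Gamma_{\theta_i}(f_i)-\Gamma^\circ(f_i))\big]&\ge\tfrac14E_i-C/n,\label{eq:drift}\\
\E\big[\mathbf 1_{B_i}|g_i|^2\big]&\le c_0(E_i+\sigma^2).\label{eq:variance}
\end{align}
On $B_i$ we have $|W_i|\le2\sqrt m$. The chain rule then gives
\begin{equation}\label{eq:steps}
|V_{i+1}-V_i|\le\sqrt8\,\eta|g_i|,\qquad|W_{i+1}-W_i|\le\sqrt{2/m}\,\eta|g_i||V_i| .
\end{equation}

Let $\zeta_i=\Gamma_{(V^\circ,W_i)}(f_i)-\Gamma^\circ(f_i)$. Replacing $W_i$ by $W_0$ changes $\zeta_i$ by at most $\sqrt{2/m}\,|V^\circ||W_i-W_0|$. By Lemma~\ref{lem:network}, $\E[\mathbf 1_{B_i}|\zeta_i|^2]\le C/n$. Since the network is linear in $V$, on $B_i$ we have
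\[
|V_{i+1}-V^\circ|^2\le|V_i-V^\circ|^2-2\eta\,g_i\cdot\big(\Gamma_{\theta_i}(f_i)-\Gamma^\circ(f_i)-\zeta_i\big)+8\eta^2|g_i|^2 .
\]
Write $\gamma_n=\sigma/\sqrt n+1/n$. By \eqref{eq:variance}, Cauchy--Schwarz and the choice of $\eta$,
\[
2\,\E\big[\mathbf 1_{B_i}|g_i||\zeta_i|\big]\le\tfrac18E_i+C\gamma_n,\qquad
8\eta\,\E\big[\mathbf 1_{B_i}|g_i|^2\big]\le\tfrac18E_i+\gamma_n .
\]
Using \eqref{eq:drift} and $B_{i+1}\subset B_i$, we obtain
\[
\E\big[\mathbf 1_{B_{i+1}}|V_{i+1}-V^\circ|^2\big]\le\E\big[\mathbf 1_{B_i}|V_i-V^\circ|^2\big]-\tfrac14\eta E_i+C\eta\gamma_n .
\]
All these expectations are finite by induction, because $E_i\le C(1+\E[\mathbf 1_{B_i}|V_i|^2])$. Summing over $i$ gives
\begin{equation}\label{eq:sum}
\frac1n\sum_{i<n}E_i\le\frac C{\eta n}+C\gamma_n\le C\gamma_n .
\end{equation}

It remains to bound the probability that $B_n$ fails. Let $Y=\eta^2\sum_{i<n}\mathbf 1_{B_i}|g_i|^2$. By \eqref{eq:variance} and \eqref{eq:sum}, $\E Y\le C\eta^2(n\gamma_n+n\sigma^2)\le C$. If $l\le n$ is the first index at which $B_l$ fails, then \eqref{eq:steps} and $V_0=0$ give
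\[
\sqrt{m/n}<|W_l-W_0|\le\frac4{\sqrt m}\Big(\eta\sum_{i<l}|g_i|\Big)^2\le\frac{4nY}{\sqrt m}.
\]
By Markov's inequality this has probability at most $Cn^{3/2}/m\le C/n$. Finally, $\E\min\{1,\Risk(y_{\theta_i})\}\le E_i+\mathbb P(B_n^c)$, and \eqref{eq:sum} completes the proof.
\end{proof}

\begin{remark}
The hidden layer stays relatively close to its initial value, yet the estimator is far from linear in the data. The network only has to approximate a smooth function of $J+1$ variables. The dependence of $u(f)$ on all the other coefficients of $f$ is produced by solving the equation. Theorem~\ref{thm:linear} shows that a linear method cannot reproduce this.
\end{remark}

For Question~\ref{q3} we simplify the hidden layer and precondition the gradient. Partition $X$ into finitely many Borel cells $X_l$ of diameter at most $\delta_0$. The parameter is now a tuple $\theta=(\Gamma^{(l)})_l$ of elements of $\K_N$, written in coordinates orthonormal for $|\cdot|_r$, and $y_\theta(f)=y_{\Gamma^{(l)}}(f)$ on $X_l$. Let $\mathcal C$ be the closed convex set where $\Lambda(\Gamma_1^{(l)})\le\frac14$ for all $l$. Starting from $\theta_0=0$ and $S_0=\kappa\,\Id$, set
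\begin{equation}\label{eq:gn}
\begin{aligned}
q_i&=\nabla_\theta\,y_\theta(f_i)(t_i)\big|_{\theta=\theta_i},\qquad S_{i+1}=S_i+q_iq_i^\top,\\
\theta_{i+1}&=\Pi_{i+1}\Big(\theta_i-\big(y_{\theta_i}(f_i)(t_i)-z_i\big)S_{i+1}^{-1}q_i\Big).
\end{aligned}
\end{equation}
Here $\Pi_i$ is the projection onto $\mathcal C$ in the norm $|\theta|_{S_i}=(\theta^\top S_i\theta)^{1/2}$. The output $\hat u$ is again $y_{\theta_i}$ for a uniform index $i<n$.

\begin{theorem}\label{thm:gn}
Let $(G,u)\in\mathcal E_r(X,M)$. Run \eqref{eq:gn} with $N\ge n^{1/4}$ and $\kappa=10^4n^{3/(2r+4)}$. Then, for every law $\mu$ on $X$,
\[
\E\,\Risk(\hat u)\le C(1+\sigma^2)\,n^{-\frac{2r+1}{2r+4}} .
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:normal} at one point of each cell and truncate. This gives $\theta^\circ\in\mathcal C$ with $|\theta^\circ|\le C$, whose $l$th component is an $\varepsilon$-representation throughout $X_l$, with $\varepsilon^2\le C/n$.

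At step $i$ we use the notation of Lemma~\ref{lem:gradient}, so that $q_i\cdot(\theta_i-\theta^\circ)=\dot y(t_i)$. Put $d_i=q_i^\top S_{i+1}^{-1}q_i$. This number does not depend on $z_i$, and $d_i\le50^2/\kappa\le\frac14$. The projection does not increase the distance to $\theta^\circ$, so
\[
|\theta_{i+1}-\theta^\circ|_{S_{i+1}}^2-|\theta_i-\theta^\circ|_{S_i}^2
\le\dot y(t_i)^2-2(y(t_i)-z_i)\dot y(t_i)+(y(t_i)-z_i)^2d_i .
\]
The expectation of the right-hand side is at most
\[
\E\big[\|\dot y-e\|^2-\tfrac34\|e\|^2+\sigma^2d_i\big]\le\E\big[-\tfrac14\|e\|^2+8\varepsilon^2+\sigma^2d_i\big],
\]
by Lemma~\ref{lem:gradient}(b). Also $d_i=1-\det S_i/\det S_{i+1}\le\log(\det S_{i+1}/\det S_i)$. Summing over $i$ gives
\begin{equation}\label{eq:regret}
\tfrac14\sum_{i<n}\E\,\Risk(y_{\theta_i})\le C\kappa+\sigma^2\,\E\log\det(S_n/\kappa).
\end{equation}

Group the coordinates into blocks, the $j$th block consisting of the frequencies in $[2^j,2^{j+1})$. It has dimension at most $C8^j$. On $\mathcal C$ the map $D$ in \eqref{eq:derivative} is the identity. Hence Lemma~\ref{lem:basic}(c) shows that the $j$th block of $q_i$ has squared norm at most $C2^{-(2r-2)j}$.

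The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. For a positive semidefinite matrix $H$ of size at most $d$, we have $\log\det(\Id+H)\le d\log(1+\operatorname{tr}H/d)$. With $R=n^{1/(2r+4)}$ we have $n/\kappa\le R^{2r+1}$, and therefore
\[
\log\det(S_n/\kappa)\le C\sum_{j\ge0}8^j\log\Big(1+C(R/2^j)^{2r+1}\Big)\le CR^3 .
\]
Indeed, the terms with $2^j\le R$ are at most $C8^j(1+\log(R/2^j))$, and the others are at most $CR^3(R/2^j)^{2r-2}$. Dividing \eqref{eq:regret} by $n$ proves the theorem.
\end{proof}

\section{Algorithm}\label{sec:algorithm}

Algorithm~\ref{alg} summarizes the method of Theorem~\ref{thm:sgd}. Each step solves one nonlinear equation and one linear equation. Given the solution $y$ of \eqref{eq:NIE}, put $K(t,s)=\mathbf 1_{\{s\le\alpha(t)\}}\partial_y\bar\Gamma_1(y(s),t,s)$. The adjoint equation for an observation at $t_i$ is
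\begin{equation}\label{eq:adjoint}
p(s)=K(t_i,s)+\int_Ip(t)K(t,s)\,dt .
\end{equation}
By \eqref{eq:derivative}, the derivative of $y(t_i)$ in the direction $\Delta$ is $h_\Delta(t_i)+\int_Ip\,h_\Delta$. The fixed point iterations for both \eqref{eq:NIE} and \eqref{eq:adjoint} contract by the factor $\frac12$ in $L^2$, for all values of the parameters.

\begin{algorithm}[ht]
\caption{Adjoint SGD for the normalized spectral NIE.}\label{alg}
\begin{algorithmic}[1]
\Require Samples $(f_i,t_i,z_i)_{i<n}$, the type $\alpha$, and the noise bound $\sigma$
\Ensure A uniquely solvable equation for every free term
\State Choose $N,m,\eta$ as in Theorem~\ref{thm:sgd}, and $\theta_0$ as in Section~\ref{sec:methods}
\For{$i=0,\dots,n-1$}
\State Compute $\Gamma=\Gamma_{\theta_i}(f_i)$ and normalize $\Gamma_1$
\State Solve \eqref{eq:NIE} and \eqref{eq:adjoint} by fixed point iteration
\State Form $\nabla_\Gamma L$, backpropagate it, and update both layers by \eqref{eq:sgd}
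\EndFor
\State \Return $\theta_i$ for a uniform index $i<n$
\end{algorithmic}
\end{algorithm}

\begin{remark}
With the smallest admissible $N$ and $m$, the network has $O(n^{15/4})$ parameters. The theorems count samples and gradient steps, and take the integrals and the solutions of \eqref{eq:NIE} and \eqref{eq:adjoint} to be exact. Their constants do not grow with $N$ or $m$. We have not tried to optimize the width or the numerical constants.
\end{remark}

\section{Lower bounds and comparison with other models}\label{sec:lower}

We compare the two methods with other estimators on explicit families of equations. In Theorems~\ref{thm:minimax} and~\ref{thm:linear} we assume that $X$ contains all $2$-Lipschitz functions bounded by $1$. The kernels in their proofs have all derivatives up to order $r$ bounded by $\frac14$, once the constant $\gamma>0$ is small enough. Then $T_G$ is a $\frac12$-contraction, and its solution map gives an element of $\mathcal E_r(X,M)$. These kernels vanish for $s\ge t$, so the proofs cover both types of equation.

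Fix $g\in C_c^\infty(\frac14,\frac34)$ with $0\le g\le1$ and $g(\frac12)=1$, and put $\bar g=\int g$. Fix also $\tilde g\in C_c^\infty(0,\frac12)$ with $0\le\tilde g\le1$ and $\tilde g=1$ on $[\frac18,\frac38]$. For an integer $\ell\ge1$, let $h=1/\ell$, and let $a,b,c$ range over $\{0,\dots,\ell-1\}$. Put $g_c(s)=g(\ell(s+1)-c)$. Let $\beta_c$ be the continuous trapezoidal function equal to $1$ on the middle half of $[-1+ch,-1+(c+1)h]$ and to $0$ outside this interval. For $\xi\in\{0,1\}^\ell$, the function
\[
f_{a,\xi}=h\Big(a+\frac12\sum_c\xi_c\beta_c\Big)
\]
belongs to $X$ and satisfies
\begin{equation}\label{eq:bits}
\int_Ig\big(\ell f_{a,\xi}(s)-a'\big)g_c(s)\,ds=\bar g\,h\,\xi_c\mathbf 1_{\{a=a'\}} .
\end{equation}
We regard solution operators as functions of $(f,t)$ in $L^2(\mu\otimes dt/2)$.

\subsection{Arbitrary estimators}

The following result completes the answer to Question~\ref{q3}.

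\begin{theorem}\label{thm:minimax}
Let the noise be Gaussian with variance $\sigma^2>0$. There is $c_1=c_1(r,\sigma)>0$ such that, for each $n$, some law $\mu$ on $X$ satisfies
\[
\inf_{\hat u}\ \sup_{(G,u)\in\mathcal E_r(X,M)}\E\,\Risk(\hat u)\ge c_1\,n^{-\frac{2r+1}{2r+4}} .
\]
The infimum is over all estimators based on $n$ samples.
\end{theorem}

\begin{proof}
We use Assouad's method \cite[Chapter~2]{Tsy}. Let $\ell=\lceil n^{1/(2r+4)}\rceil$, and let $\mu$ be uniform on the functions $f_{a,\xi}$. For $\omega\in\{0,1\}^{\ell^3}$ put
\[
G_\omega(y,t,s)=\gamma h^r\sum_{a,b,c}\omega_{abc}\,g(\ell y-a)\,g(2\ell t-b)\,g_c(s).
\]
The summands have disjoint supports, so $\|G_\omega\|_{C^r}\le C_r\gamma$. The kernel vanishes unless $s<0<t$. Thus the solution equals $f$ on $[-1,0]$, and \eqref{eq:bits} gives
\[
u_\omega(f_{a,\xi})(t)-f_{a,\xi}(t)=\gamma\bar g\,h^{r+1}\sum_{b,c}\omega_{abc}\,\xi_c\,g(2\ell t-b).
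\]
The functions $\Phi_{abc}(f_{a',\xi},t)=\mathbf 1_{\{a'=a\}}(2\xi_c-1)g(2\ell t-b)$ are orthogonal. They have a common norm, which is a fixed multiple of $h$. The coefficient of $u_\omega(f)-f$ along the normalized $\Phi_{abc}$ is $\omega_{abc}d$, where $d=c_g\gamma h^{r+2}$ and $c_g>0$ depends only on $g$.

Changing one entry of $\omega$ changes $u_\omega$ by a function of squared norm $2d^2$. The two laws of the data therefore have Kullback--Leibler divergence $nd^2/\sigma^2$, which is at most $\frac12$ for small $\gamma=\gamma(r,\sigma)$. By Pinsker's inequality their total variation distance is at most $\frac12$. For uniform $\omega$, any guess of one entry is then wrong with probability at least $\frac14$. So any estimate of $\omega_{abc}d$ has mean squared error at least $d^2/16$. By Bessel's inequality the average risk is at least $\ell^3d^2/16\ge c_1n^{-(2r+1)/(2r+4)}$.
\end{proof}

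\subsection{Linear estimators}

Call an estimator \emph{linear} if its output lies in a subspace of $L^2(\mu\otimes dt/2)$ of dimension at most $n+1$ that is chosen without seeing the values $z_i$. The subspace may depend on $\mu$, on the points $(f_i,t_i)$ and on independent randomness. This includes every estimator affine in $(z_i)$. Examples are kernel ridge regression, Gaussian process regression, and gradient descent with fixed random features or a fixed neural tangent kernel.

\begin{theorem}\label{thm:linear}
There is $c_2=c_2(r)>0$ such that, for each $n\ge2$, there is a law $\mu$ on $X$ for which every linear estimator satisfies
\[
\sup_{(G,u)\in\mathcal E_r(X,M)}\E\min\{1,\Risk(\hat u)\}\ge c_2(\log n)^{-2r(r+1)},
\]
even when $\sigma=0$.
\end{theorem}

\begin{proof}
Let $\ell=\lceil\log_2(2n+2)\rceil$. Let $\mu$ be uniform on the functions $f_{0,\xi}$, which vanish on $[0,1]$. Put $d=\gamma\bar g\,h^{r+1}$, and for $S\subset\{0,\dots,\ell-1\}$ define
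\[
G_S(y,t,s)=\gamma h^rg(\ell y)\,\tilde g(t)\sum_{c\in S}g_c(s)+\gamma d^r\cos(\pi y/d)\,g(2t-1)\,g(2s).
\]
Again $\|G_S\|_{C^r}\le C_r\gamma$. We solve the equation from left to right. The solution equals $f_{0,\xi}$ on $[-1,0]$. By \eqref{eq:bits}, it equals $d\,\tilde g(t)\sum_{c\in S}\xi_c$ on $[0,\frac12]$. Since $\tilde g(s)=1$ on the support of $g(2s)$,
\[
u_S(f_{0,\xi})(t)=\tfrac12\gamma\bar g\,d^r\,(-1)^{\sum_{c\in S}\xi_c}\,g(2t-1)\qquad\text{for }t\ge\tfrac12 .
\]
Restricted to $t\ge\frac12$, these $2^\ell$ functions are orthogonal. They have a common norm $\vartheta\le1$, which is a fixed multiple of $\ell^{-r(r+1)}$. The squared norms of their projections onto any space of dimension at most $n+1$ sum to at most $(n+1)\vartheta^2$. Their average squared distance from that space is thus at least $\vartheta^2/2$, and each distance is at most $1$. The law of the estimator's subspace does not depend on $S$. Taking expectations proves the theorem.
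\end{proof}

Thus, to reach mean squared error $\varepsilon$ on $\mathcal E_3(X,M)$, linear estimators need a number of samples exponential in $\varepsilon^{-1/24}$, whereas SGD needs $O(\varepsilon^{-2})$.

\begin{remark}\label{rem:constant}
The constants in Theorems~\ref{thm:sgd} and~\ref{thm:gn} involve a covering number of $X$ and can be very large. No method has a constant polynomial in $M$, even among sets of $2$-Lipschitz inputs. To see this, take $X=\{f_{0,\xi}\}$ and the Fredholm kernel $(2/\bar g)\,\chi(y)\tilde g(t)g(2s)$, where $\chi$ is smooth and equals $\pm1$ near $\pm1$. Both $f+\tilde g$ and $f-\tilde g$ are solutions, with $T_G'=0$. The inputs are at mutual distance $h/2$, so every assignment of signs gives a branch with $M=O(\ell)$. For uniform $\mu$, random signs and $n\le2^{\ell-1}$, at least half the signs are unobserved. The average risk is then at least $\|\tilde g\|^2/2$.
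\end{remark}

\section{Conclusions}

For smooth kernels, the nondegeneracy condition under which projection methods converge also suffices for learning by adjoint SGD. An approximate resolvent of fixed accuracy changes the stability of an integral equation without changing its solutions. The infinite dimension of the inputs therefore enters only through a constant, and the rate is set by a kernel of three variables.

Our results concern scalar equations on an interval and the model of Section~\ref{sec:methods}. They do not establish convergence for the unmodified architecture of \cite{Zap}, and we report no numerical experiments. Natural next problems are systems on domains of higher dimension, and branches that approach a bifurcation point. It is also open whether the constants can be made polynomial in $M$ for uniquely solvable equations, which the example of Remark~\ref{rem:constant} does not cover.

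\end{document}
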